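# How far predictive complexity can be expanded

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line transformations that increase the square-loss predictive complexity $KG$ of a binary sequence. Vyugin and V'yugin constructed such a transformation for one special set of sequences. We show that every sequence $y$ of length $n$ can be transformed on-line, using $O(\log n)$ random bits and the value of its Kolmogorov complexity $K(y)$, into a sequence of predictive complexity $K(y)/4-O(\log n)$. This is the largest possible value.

We then determine what fewer auxiliary bits can guarantee. Let $\log n\ll k\ll n$ and $\ell=\log(n/k)$, and consider all $y$ with $KG(y)<k$ and $K(y)\ge\mu k\ell$, where $0<\mu<1$. Allow a total algorithm $\delta\ell$ bits of advice, where $0\le\delta\le1$. If $\mu+\delta<1$, it cannot even guarantee an output of predictive complexity $k$. If $\mu+\delta>1$, the best guarantee is $(\mu+\delta-1+o(1))k\ell/4$.

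Finally, we express the largest amount of predictive information that an individual sequence $y$ has about any other sequence through the complexities of the prefixes of $y$, with error $O(\sqrt{K(y)\log n}+\log n)$.

## 1 Introduction

A forecaster reads a binary sequence and announces a number $\gamma\in[0,1]$ before each bit $\sigma$. The error is measured by the square loss $(\sigma-\gamma)^2$. Predictive complexity $KG(x)$, introduced in [15], is the total loss on $x$ of an idealized optimal forecaster. If the forecaster also receives a sequence $y$ on-line, we obtain the conditional complexity $KG(x|y)$. The difference $IG(y:x)=KG(x)-KG(x|y)$ is the amount of predictive information in $y$ about $x$.

An algorithm cannot significantly increase Kolmogorov complexity. Vyugin and V'yugin [16] discovered that it can increase predictive complexity. A sequence of length $n$ with $k$ changes between 0 and 1 has predictive complexity at most $k+O(1)$. Their on-line map sends half of these sequences to sequences of predictive complexity at least $\frac1{80}\log\binom nk$, and the constant becomes $\frac18$ when $k=o(n)$. They also proved that $IG(y:x)\le\frac{\ln2}{2}K(y)+O(1)$, and found the order of the largest value of $IG(y:x)$ over all $y$ of bounded predictive complexity.

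Their map is designed for one set, whose regularity is known in advance. We ask whether the same can be done for every sequence, whatever makes it predictable.

The answer depends on the number of auxiliary bits available to the algorithm. With $O(\log n)$ random bits, every $y$ can be expanded to the largest possible value (Theorem 1). Theorem 2 gives an algorithm for a smaller number of bits. Our main lower bound, Theorem 3, constructs sequences that resist any given small family of total maps, on-line or not. Together these results give a sharp threshold (Theorem 4). In particular, a deterministic total algorithm cannot guarantee any expansion, even when $K(y)$ is within a factor $1-\varepsilon$ of the largest value allowed by the bound on $KG(y)$. In Section 4 we replace the worst-case estimates of predictive information by a formula valid for each $y$ (Theorem 5).

The basic relations between $KG$ and $K$ come from [5,6,17], and on-line conditional Kolmogorov complexity is studied in [1,2]. Outside predictive complexity, the closest work is on extracting Kolmogorov complexity with advice [3,18], and we adapt its probabilistic constructions. Those extractors read their whole input before answering, whereas our maps answer in real time. The known lower bounds [13,18] limit the Kolmogorov complexity of short outputs. They do not apply here, since an output of length $n$ may retain all the information in $y$ and the question is where that information is placed.

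The proof of Theorem 1 uses the next-bit argument familiar from [11]. The potential in the proof of Theorem 3 trades the size of a set against its depth in a tree, as Martin and Thatte [10] do for agreement subtrees. Theorem 5 combines the aggregating algorithm [14] with rate-distortion coding of individual sequences [12]. An entropy constraint related to the one in that theorem appears for stochastic processes in [4].

All exact constants below are for the square loss. The maps are found by exhaustive search, and we make no claim about their running time.

## 2 Predictive complexity

Let $\Xi_n=\{0,1\}^n$, where $n\ge2$. We write $|x|$ for the length of $x$, $x^i$ for its prefix of length $i$, $\emptyset$ for the empty word, and $\#A$ for the size of a set $A$. Logarithms are binary, $h$ is the binary entropy function, and $t_+=\max\{t,0\}$.

We use standard facts about prefix complexity $K$ from [7]. In particular, if a set $A\subseteq\Xi_n$ can be enumerated from $O(\log n)$ bits, its elements have complexity at most $\log\#A+O(\log n)$. Let $M$ be the a priori semimeasure, so that $M(v)\ge M(v0)+M(v1)$, normalized by $M(\emptyset)=1$. The function $KA=-\log M$ is semicomputable from above, and $KA\le K+O(1)$.

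A pair $(A_0,A_1)$ is a *superprediction* if some $\gamma\in[0,1]$ satisfies $A_\sigma\ge(\sigma-\gamma)^2$ for $\sigma=0,1$. A function $G(x|y)\in[0,\infty]$ of two words of equal length is a *measure of predictive complexity* if the following hold.

- (i) $G(\emptyset|\emptyset)=0$, and for all $x,y$ and each bit $\xi$ there is $\gamma\in[0,1]$ such that $G(x\sigma|y\xi)\ge G(x|y)+(\sigma-\gamma)^2$ for $\sigma=0,1$.
- (ii) $G$ is semicomputable from above.

By [16, Proposition 1], there is a measure $KG$ such that every measure $G$ satisfies
$$KG(x|y)\le G(x|y)+O(K(G)),\tag{1}$$
where $K(G)$ is the complexity of a program enumerating $G$. Put $KG(x)=KG(x|0^{|x|})$. A measure defined only up to length $n$ is extended by $+\infty$.

Condition (i) supplies a possibly noncomputable strategy $\Lambda$ whose total loss satisfies $\mathrm{Loss}_\Lambda(x)\le KG(x)$. Rounding its predictions to 0 or 1 produces at most $4KG(x)$ errors on $x$.

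We will use the function
$$\varphi(z)=1-h\Big(\frac{1-\sqrt z}{2}\Big)=\frac1{\ln2}\sum_{i\ge1}\frac{z^i}{2i(2i-1)},\qquad 0\le z\le1.$$
It is convex and increasing, with $\varphi(0)=0$ and $\varphi(1)=1$. Hence $z/(2\ln2)\le\varphi(z)\le z$, and the second inequality says that $h(q)\ge4q(1-q)$. We also use the estimate
$$\sum_{i\le t}\binom Pi\le\big(e\max\{1,P/t\}\big)^t\qquad(t>0).\tag{2}$$

The three propositions of this section are standard in substance [5,6,9,14,17]. We prove the forms that we need.

**Proposition 1.** *A pair $(A_0,A_1)$ is a superprediction if and only if $qA_1+(1-q)A_0\ge q(1-q)$ for all $q\in[0,1]$. In particular, $(-\frac14\log p_0,-\frac14\log p_1)$ is a superprediction whenever $p_0,p_1\ge0$ and $p_0+p_1\le1$.*

*Proof.* Both conditions say that $A_0,A_1\ge0$ and $\sqrt{A_0}+\sqrt{A_1}\ge1$. For the last assertion, $-q\log p_1-(1-q)\log p_0\ge h(q)\ge4q(1-q)$. □

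**Proposition 2.**

*(a) $KG(x)\le K(x)/4+O(1)$.*

*(b) For every strategy $Q$, the mean of $\exp(m/2-2\,\mathrm{Loss}_Q(z))$ over $z\in\Xi_m$ is at most 1.*

*(c) If $x\in\Xi_n$ begins with $0^iz$, where $|z|=m$, then $KG(x)\ge \frac m4-\frac{\ln2}2(m-K(z))-O(\log n)$.*

*(d) If $y\in\Xi_n$ and $KG(y)<k\le n/2$ for an integer $k$, then $K(y)=O(k\log(n/k)+\log n)$.*

*Proof.* (a) By Proposition 1, $KA/4$ is a measure of predictive complexity.

(b) A prediction $\frac12+t$ multiplies the mean by $e^{-2t^2}\cosh2t\le1$.

(c) Apply (b) to $\Lambda$ continued after $0^i$. For each integer $u$, at most $2^me^{2u-m/2}$ words $z\in\Xi_m$ have $KG(0^iz)<u$. These words are enumerable. Take $u=\lfloor KG(x)\rfloor+1$.

(d) The positions of the fewer than $4k$ errors of the rounded $\Lambda$ determine $y$. Count them by (2), and note that the set of such $y$ is enumerable. □

A *binary predictor* is a strategy that predicts only 0 or 1.

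**Proposition 3.** *Let a list of $H$ binary predictors for $\Xi_n$ and a rational $\beta\in(0,\frac1{32}]$ have complexity $O(\log n)$. If some predictor in the list makes at most $\kappa$ errors on $x\in\Xi_n$, then*
$$KG(x)\le\tfrac14(1+32\beta)\big(\log H+\kappa\log(1/\beta)\big)+O(\log n).$$

The proof is given in Appendix A.

## 3 Expanding property

All maps $\Phi:\Xi_n\to\Xi_n$ below are total. A map is *on-line* if the $i$th bit of $\Phi(y)$ depends only on $y^i$. A family $\Phi_1,\dots,\Phi_D$ is *simple* if $D\le n^{O(1)}$ and the table of the whole family has complexity $O(\log n)$. Constants in our estimates may depend on the constants in this definition.

A simple family of $2^d$ maps represents an algorithm with $d$ auxiliary bits. In our positive results these bits are random. In the lower bounds they may be chosen as well as possible for each input.

For any simple family, Proposition 2(a) gives
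$$KG(\Phi_j(y))\le K(y)/4+O(\log n).\tag{3}$$
If the maps are on-line, then also $KG(\Phi_j(y)|y)=O(\log n)$ by (1). We first show that (3) is attained for every $y$.

**Theorem 1.** *There is a constant $c$ with the following property. Given $n$ and $1\le m\le n$, one can compute a family of $2^d$ on-line maps, where $d=5\log n+O(1)$, such that every $y\in\Xi_n$ with $K(y)\ge m+c\log n$ satisfies*
$$KG(\Phi_j(y))\ge m/4-\ln n$$
*for all but at most a fraction $1/n$ of the indices $j$.*

*Proof.* Let $D$ be the least power of two with $D\ge64n^5$. For each $j\le D$ and each word $v$ with $n-m<|v|\le n$, choose an independent uniform bit $f_j(v)$. Put
$$e_j(y)=f_j(y^{n-m+1})\cdots f_j(y^n),\qquad\Phi_j(y)=0^{n-m}e_j(y).$$
For $|v|=n-m+t$, let $e_j^-(v)$ denote the first $t-1$ bits of $e_j$ on any extension of $v$.

A *test at level $t$* is a function $a$ on $\Xi_{t-1}$ whose values are multiples of $1/(4n^2)$ in $[-\frac12,\frac12]$. A word $v$ of length $n-m+t$ *violates* $a$ if
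$$\frac1D\sum_j(2f_j(v)-1)\,a(e_j^-(v))\ge\frac1{4n^2}.$$
Condition on the random bits assigned to shorter words. Different words $v$ then violate $a$ independently. By Hoeffding's inequality, each does so with probability at most $e^{-D/(8n^4)}\le e^{-8n}$. Therefore the probability that some test at level $t$ has at least $2^t$ violators is at most
$$(4n^2+1)^{2^{t-1}}\big(2^ne^{-8n}\big)^{2^t}\le e^{-2^t}.$$
These bounds sum to less than 1 over $t\ge1$. Take the first choice of the $f_j$ for which every test at every level $t$ has fewer than $2^t$ violators.

Let $T=\{z\in\Xi_m:KG(0^{n-m}z)<m/4-\ln n\}$. By Proposition 2(b), $T$ has density at most $n^{-2}$. Let $P(w)$ be the density of $T$ among the extensions of $w$. Then
$$P(w\sigma)-P(w)=(2\sigma-1)a(w),\qquad\text{where } a(w)=\tfrac12(P(w1)-P(w0)).$$
Rounding $a$ to the nearest multiple of $1/(4n^2)$ gives one test at each level.

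Call $y$ *bad* if $e_j(y)\in T$ for more than $D/n$ indices $j$. For bad $y$, the average of $P(e_j(y)^t)$ over $j$ grows by at least $1/n-1/n^2\ge1/(2n)$ as $t$ goes from 0 to $m$. At some level it grows by at least $1/(2n^2)$, and the corresponding prefix of $y$ violates the rounded test.

A violator at level $t$ has $2^{m-t}$ extensions, so there are fewer than $m2^m$ bad sequences. They can be enumerated from $n$ and $m$. Hence each has complexity less than $m+c\log n$ for a suitable $c$. □

Taking $m=K(y)-O(\log n)$ attains (3). By averaging over $j$, a single member of the family works for all but a fraction $O(1/n)$ of the sequences with $k$ changes. This recovers the expansion of [16] with the optimal constant $\frac14$, up to $O(\log n)$.

The next algorithm uses fewer random bits and needs no information about $y$.

**Theorem 2.** *Given $n$ and an integer $0\le d\le\log n$, one can compute a family of $D=2^d$ on-line maps with the following property. For every integer $1\le k\le n/2$ and every $y\in\Xi_n$ with $KG(y)<k$,*
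$$\frac1D\sum_jKG(\Phi_j(y))\ge\frac{K(y)-k(\ell-d)_+}{4}-O(k\ell^{2/3}+\log n),\qquad \ell=\log\frac nk.\tag{4}$$

*Proof.* We will cut $y$ into blocks of length at most $D$ and hash each block. About $k(\ell-d)_+$ bits suffice to name the blocks in which $y$ surprises its predictor. The remaining information is charged to the losses on the hashed blocks.

**Lemma 1.** *Given $B\le D$ and $B'\ge1$, one can compute maps $f_1,\dots,f_D:\Xi_B\to\Xi_{B'}$ with the following property. For all strategies $Q_1,\dots,Q_D$ and all $1\le s\le B'$, fewer than $(2s+1)2^s$ words $w$ satisfy*
$$\frac4D\sum_j\mathrm{Loss}_{Q_j}(f_j(w))\le s-6.\tag{5}$$

*Proof.* Here a *test at level $s$* is a tuple of functions $T_j:\Xi_s\to\{\lfloor-3s/2\rfloor,\dots,\lfloor s/2\rfloor\}$, $j\le D$, such that each $2^{T_j}$ has mean at most 1. A word $w$ violates the test if $\sum_jT_j(f_j(w)^s)\ge2D$.

Choose all values $f_j(w)$ independently and uniformly. By Markov's inequality, each word violates a fixed test with probability at most $2^{-2D}$, independently of the other words. The probability that some test at level $s$ has at least $(2s+1)2^s$ violators is at most
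$$(2s+1)^{D2^s}\big(2^{B-2D}\big)^{(2s+1)2^s}\le\big((2s+1)2^{-2s-1}\big)^{D2^s}\le2^{-2^s}.$$
The sum over $s\ge1$ is less than 1. Take the first choice for which this happens at no level.

Given the strategies, put $T_j(v)=\lfloor s/2-2\,\mathrm{Loss}_{Q_j}(v)\rfloor$. This is a test by Proposition 2(b) and Jensen's inequality. Every word satisfying (5) violates it. □

*The maps.* Divide the $n$ positions into blocks. Read from right to left, their lengths are $1,2,4,\dots,D,D,\dots$, and the leftmost block is truncated if necessary. Number the blocks from left to right. Their lengths $B_1,\dots,B_r$ satisfy
$$B_t\le D,\qquad B_t\le2B_{t+1},\qquad B_r=1,\qquad r\le n/D+d+1.$$
The first block of $\Phi_j(y)$ consists of zeros. Block $t+1$ is $f_j$ applied to block $t$ of $y$, with $f_j$ taken from Lemma 1 for $B=B_t$ and $B'=B_{t+1}$. These maps are on-line.

*Counting the inputs.* For an integer $u$, let $Y$ be the set of $y$ with $KG(y)<k$ and $\frac1D\sum_jKG(\Phi_j(y))<u$. We bound $\#Y$ by a prefix code. The code uses $\Lambda$ and need not be computable.

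Put $\varepsilon=\ell^{-1/3}/3$. Call a step *sure* if the prediction of $\Lambda$ on $y$ is within $\varepsilon$ of 0 or 1. Fewer than $k/\varepsilon^2$ steps are not sure. Call a block *dirty* if the rounded prediction is wrong at one of its sure steps. There are at most $k'=k/(1-\varepsilon)^2=k+O(\varepsilon k)$ dirty blocks.

The code first specifies the set of dirty blocks. By (2), this takes
$$k'(\ell-d)_++O(k+\log n)$$
bits. It then describes the blocks in order. For a block that is not dirty, it lists the bits at the steps that are not sure, and the decoder recovers the others by running $\Lambda$. The last block takes at most one bit.

Consider a dirty block $t<r$. The decoder knows the first $t-1$ blocks of $y$, and hence the first $t$ blocks of every $\Phi_j(y)$. Let $Q_j$ be $\Lambda$ continued after this prefix of $\Phi_j(y)$. For a possible value $w$ of block $t$, put
$$s(w)=6+\Big\lceil\frac4D\sum_j\mathrm{Loss}_{Q_j}(f_j(w))\Big\rceil.$$
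Let $e(w)$ be the number of errors that the rounded $\Lambda$, continued after the known prefix of $y$, makes on $w$.

By Lemma 1, the weights $2^{-s(w)}s(w)^{-3}$ of the words with $s(w)\le B_{t+1}$ sum to at most $\sum_{s\ge6}(2s+1)/s^3<1$. For the other words we use the probability distribution $(3/4)^{B_t}3^{-e(w)}$. Since these words have $s(w)>B_t/2$, their probabilities are at least $2^{-s(w)-2e(w)}$. Averaging the two systems of weights, we obtain a prefix code in which $w$ has length at most
$$s(w)+3\log s(w)+2e(w)+2.$$

Over the dirty blocks of $y$, the values $s(w)$ sum to at most $4u+7k'$, and the values $e(w)$ sum to at most $4k$. Also $\log s\le\log\ell+s/\ell$. Adding the lengths of all parts of the code gives
$$\log\#Y\le(1+3/\ell)\,4u+k(\ell-d)_++O(k\ell^{2/3}+\log n).$$

The set $Y$ is enumerable from $n,d,k,u$, so the same bound holds for the complexity of its elements. Given $y$, let $u$ be the least integer exceeding the left side of (4). By Proposition 2(d), $K(y)/\ell=O(k+\log n)$, so the factor $1+3/\ell$ is absorbed in the error term. This proves (4). □

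We now show that the term $k(\ell-d)_+$ cannot be avoided.

**Theorem 3.** *Let $\Phi_1,\dots,\Phi_D$ be any simple family, not necessarily on-line, and put*
$$N=\Big\lfloor\frac n{30D\log2D}\Big\rfloor.$$
*For all integers $1\le\kappa\le N$ and $1\le R\le D$, there is $y\in\Xi_n$ such that*
$$K(y)\ge\kappa\log\frac{RN}\kappa,\qquad KG(y)\le\kappa+O(\log n),$$
*and, simultaneously for all $j$,*
$$KG(\Phi_j(y))\le\frac\kappa4\log R+O(\kappa\log\log4R+\log n).\tag{6}$$
*If $R=1$, the right side of (6) can be replaced by $\kappa+O(\log n)$.*

*Proof.* For $A\subseteq\Xi_n$, let $\mathrm{err}(A)$ be the least number of errors that a binary predictor can guarantee on every element of $A$. This is Littlestone's mistake bound [8]. We will construct disjoint sets $Y_\rho$, indexed by $\rho\in\{1,\dots,R\}^\kappa$ and each of size $\binom N\kappa$, such that
$$\mathrm{err}\Big(\bigcup_\rho Y_\rho\Big)\le\kappa,\qquad\mathrm{err}(\Phi_j(Y_\rho))\le\kappa\quad\text{for all }j,\rho.\tag{7}$$

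Let $\Phi_0$ be the identity. For nonempty $S\subseteq\Xi_n$, let $p_j(S)$ be the length of the longest common prefix of the elements of $\Phi_j(S)$. Define the potential
$$\Pi(S)=\log\#S+\frac1{4D}\sum_{j=0}^Dp_j(S).$$
The numbers $p_j$ do not decrease on passing to a subset. We have $\Pi(\Xi_n)\ge n$, and $\Pi(S)>n/2$ implies $\#S\ge2$.

**Lemma 2.** *Let $S$ be nonempty, let $0\le j\le D$, let $\nu$ be a probability distribution on $\Xi_n$, and let $0<\theta<1$. There is a word $w$ with $|w|\ge p_j(S)$ such that the set $S_w=\{y\in S:\Phi_j(y)\text{ extends }w\}$ is nonempty,*
$$\Pi(S_w)\ge\Pi(S)-\log(16D/\theta),$$
*and either $|w|=n$ or $\nu\{y:\Phi_j(y)\text{ extends }w\}\le\theta$.*

*Proof.* Call a word *light* if it satisfies the last inequality, and put $p=p_j(S)$. Assign to each $y\in S$ the shortest prefix of $\Phi_j(y)$ that has length at least $p$ and is either light or of length $n$. The sets $S_w$ for the assigned words $w$ partition $S$.

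At most one assigned word has length $p$. A longer assigned word has a parent that is not light, and there are fewer than $1/\theta$ such parents of each length. Thus at most $2/\theta$ assigned words have any given length, and
$$\sum_w2^{-(|w|-p)/(4D)}\le\frac{2/\theta}{1-2^{-1/(4D)}}\le\frac{16D}\theta.$$
Consequently some assigned $w$ satisfies
$$\#S_w\ge\frac\theta{16D}\,2^{-(|w|-p)/(4D)}\,\#S.$$
Since $p_j(S_w)\ge|w|$, the bound on the potential follows. □

Put $\Delta=10D\log2D$.

**Lemma 3.** *If $\Pi(S)-\Delta>n/2$, there are disjoint nonempty subsets $S_0,\dots,S_R$ of $S$, each of potential at least $\Pi(S)-\Delta$, and words $u,w_1,\dots,w_D$, with the following properties.*

*(a) Every element of $S_0$ extends $u$. For $r\ge1$, no element of $S_r$ extends $u$, and the position of its first disagreement with $u$ determines $r$.*

*(b) Every element of $\Phi_j(S_0)$ extends $w_j$. If $|w_j|<n$, no element of $\Phi_j(S_1\cup\dots\cup S_R)$ extends $w_j$.*

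*Proof.* Start with $U_0=S$. For $r=1,\dots,R$, apply Lemma 2 to $U_{r-1}$ with $j=0$, $\theta=\frac12$ and $\nu$ uniform on $U_{r-1}$. Denote the resulting word by $u_r$ and the resulting set by $U_r$.

Each application lowers the potential by at most $\log32D$. The potential therefore stays above $n/2$, and all these sets have at least two elements. It follows that $V_r=U_{r-1}\setminus U_r$ contains at least half of $U_{r-1}$, even when $|u_r|=n$. Each $u_r$ extends $u_{r-1}$, where $u_0=\emptyset$. The elements of $V_r$ extend $u_{r-1}$ but not $u_r$. Put $u=u_R$.

Next let $\nu$ be the average of the uniform distributions on $V_1,\dots,V_R$, and let $\theta=1/(2RD)$. Starting from $U_R$, apply Lemma 2 successively for $j=1,\dots,D$. This gives words $w_1,\dots,w_D$ and a final set $S_0$. The total decrease of potential from $S$ to $S_0$ is at most
$$R\log32D+D\log(32RD^2)\le D(10+4\log D)\le\Delta.$$

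To obtain $S_r$, delete from $V_r$ every $y$ such that $\Phi_j(y)$ extends $w_j$ for some $j$ with $|w_j|<n$. Each $j$ deletes at most a fraction $R\theta=1/(2D)$ of $V_r$. Thus $\#S_r\ge\#U_{r-1}/4$, and
$$\Pi(S_r)\ge\Pi(U_{r-1})-2\ge\Pi(S)-\Delta.$$
Properties (a) and (b) hold by construction. □

Since $N\Delta\le n/3$, we can apply Lemma 3 recursively to depth $N$, starting from $\Xi_n$. We obtain a tree of nonempty sets whose leaves are disjoint and have addresses in $\{0,\dots,R\}^N$. Choose one sequence from each leaf. Let $Y_\rho$ consist of the chosen sequences whose address becomes $\rho$ when its zeros are erased. Then $\#Y_\rho=\binom N\kappa$.

To prove the first inequality of (7), consider a vertex and the chosen sequences below it whose addresses have exactly $i$ further nonzero letters. We show by induction from the leaves that they can be predicted with at most $i$ errors.

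At a leaf, or if $i=0$, there is at most one such sequence. Otherwise, predict along the word $u$ of the vertex. If $u$ ends without an error, the sequence belongs to child 0, and we switch to that child's predictor for $i$. If an error occurs first, (a) identifies the child $r\ge1$, and we switch to its predictor for $i-1$. The new predictor is given the whole history. Its errors after the switch are among those it would make on the entire sequence. This proves the claim.

For the second inequality, use the same induction with the remaining nonzero letters prescribed, and predict along $w_j$. If no error occurs, then by (b) either the sequence has ended or it is the image of an element of child 0. If an error occurs, it is the image of an element of a nonzero child, and the next prescribed letter identifies that child. This proves (7).

Sets and predictors satisfying (7) can be found by exhaustive search from the family, $R$ and $\kappa$. They therefore have descriptions of length $O(\log n)$. By Kraft's inequality, some $y\in\bigcup_\rho Y_\rho$ has
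$$K(y)\ge\log\Big(\binom N\kappa R^\kappa\Big)\ge\kappa\log\frac{RN}\kappa.$$
The loss of a binary predictor equals its number of errors. Hence (1) and (7) give the bound on $KG(y)$, and also the bound on $KG(\Phi_j(y))$ when $R=1$. For general $R$, apply Proposition 3 to the $R^\kappa$ predictors for the sets $\Phi_j(Y_\rho)$, with $1/\beta=32\lceil\log2R\rceil$. This gives (6). □

We combine Theorems 2 and 3 in asymptotic form. Let $k=k(n)$ and $d=d(n)$ be integers, put $\ell=\log(n/k)$, and suppose that
$$\frac k{\log n}\to\infty,\qquad\frac kn\to0,\qquad 0\le d\le\log n,\qquad\frac d\ell\to\delta\in[0,1].$$
Fix $0<\mu<1$. Given a simple family of $2^d$ maps for each $n$, define its guaranteed output complexity by
$$E_n=\min\Big\{\max_jKG(\Phi_j(y)):\ y\in\Xi_n,\ KG(y)<k,\ K(y)\ge\mu k\ell\Big\}.$$

**Theorem 4.** *Under these assumptions the following hold.*

*(a) If $\mu+\delta<1$, then $E_n<k$ for all large $n$, for every choice of simple families.*

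*(b) If $\mu+\delta\ge1$, then $E_n\le\frac14(\mu+\delta-1+o(1))k\ell$ for every choice of simple families. The on-line families of Theorem 2 attain equality.*

*Proof.* The lower bound in (b) is (4). For the upper bounds, let $\kappa=\lfloor k-c\log n\rfloor$, with $c$ large enough to absorb the terms $O(\log n)$ in Theorem 3. Then $\kappa\sim k$.

Suppose that $\delta<1$. Then $\log(N/\kappa)=(1-\delta-o(1))\ell$, so $\kappa\le N$ for large $n$. In case (a), apply Theorem 3 with $R=1$. In case (b), fix $0<\varepsilon<1-\mu$ and take
$$\log R=\lceil(\mu+\delta-1+\varepsilon)\ell\rceil.$$
For large $n$ we have $R\le2^d$, and Theorem 3 gives a sequence with $KG(y)<k$ and $K(y)\ge(\mu+\varepsilon-o(1))k\ell$. Use (6) and let $\varepsilon\to0$.

Suppose that $\delta=1$. Take a sequence with $\kappa$ ones and complexity at least $\log\binom n\kappa$, which exceeds $\mu k\ell$ for large $n$. Replace its ones by zeros one at a time. Each replacement changes $K$ by $O(\log n)$, so at some point we obtain $y$ with
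$$\mu k\ell\le K(y)\le\mu k\ell+O(\log n),\qquad KG(y)\le\kappa+O(1)<k.$$
Now apply (3). □

Thus the first $(1-\mu-o(1))\ell$ auxiliary bits guarantee nothing. Each further bit is worth $k/4$ units of predictive complexity, to leading order, until the limit (3) is reached at $d\sim\ell$.

## 4 Predictive information

Theorem 1 shows that every $y$ has at least $K(y)/4-O(\log n)$ units of predictive information about some $x$. It can have more, because approximate predictions of many bits may save more loss than exact predictions of a few. How much more depends on when the information in $y$ arrives.

Put $g(r)=\frac14\varphi^{-1}(r)$ for $0\le r\le1$. Equivalently,
$$g(1-h(q))=(\tfrac12-q)^2.$$
The function $g$ is concave and increasing, with $g(0)=0$, $g(1)=\frac14$ and $g'(0)=\frac{\ln2}2$. For $y\in\Xi_n$ define
$$W(y)=\max\Big\{\sum_{i=1}^ng(r_i):\ 0\le r_i\le1,\quad r_1+\dots+r_i\le K(y^i)\text{ for all }i\Big\}.$$

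**Theorem 5.** *For every $y\in\Xi_n$,*
$$\max_{x\in\Xi_n}IG(y:x)=W(y)+O\big(\sqrt{K(y)\log n}+\log n\big).$$

*Proof.* Put $g^*(\tau)=\max_{0\le r\le1}(g(r)-\tau r)$. The upper bound rests on the following lemma.

**Lemma 4.** *Let $\tau>0$, let $\gamma_e\in[0,1]$ be finitely many predictions, and let $\pi_e>0$ be weights with sum at most 1. Then the pair*
$$A_\sigma=g^*(\tau)-\tau\log\sum_e\pi_e2^{-(\sigma-\gamma_e)^2/\tau},\qquad\sigma=0,1,$$
*is a superprediction.*

*Proof.* We may assume that the weights sum to 1. Let $X$ be a random bit with mean $q$. Given $X=\sigma$, choose $J=e$ with probability proportional to $\pi_e2^{-(\sigma-\gamma_e)^2/\tau}$. Then $A_\sigma-g^*(\tau)$ equals the conditional mean of $(\sigma-\gamma_J)^2$ plus $\tau$ times the relative entropy of this conditional law with respect to $\pi$. Writing $I$ for the mutual information of $X$ and $J$, we obtain
$$qA_1+(1-q)A_0\ge g^*(\tau)+\mathbb E\,\mathrm{Var}(X|J)+\tau I\ge\mathbb E\,\mathrm{Var}(X|J)+g(I).$$
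Let $Z=2\,\mathbb E(X|J)-1$. Since $\varphi$ is convex and vanishes at 0,
$$I=\mathbb E\varphi(Z^2)-\varphi((\mathbb EZ)^2)\ge\varphi(\mathbb EZ^2)-\varphi((\mathbb EZ)^2)\ge\varphi(\mathrm{Var}\,Z).$$
Hence $g(I)\ge\frac14\mathrm{Var}\,Z=q(1-q)-\mathbb E\,\mathrm{Var}(X|J)$. Apply Proposition 1. □

*Upper bound.* By Lagrange duality, there are $\tau_1\ge\dots\ge\tau_n\ge\tau_{n+1}=0$ such that
$$W(y)=\sum_i(\tau_i-\tau_{i+1})K(y^i)+\sum_ig^*(\tau_i).$$
Replace each $\tau_i$ by $\min\{\tau_i,1\}$. This does not increase the right side, since $g^*(\tau)=0$ for $\tau\ge1$.

Put $L=\lceil\sqrt{K(y)/\log n}\rceil$, and round $\tau_1,\dots,\tau_n$ up to positive multiples of $1/L$. The rounded sequence is nonincreasing and has complexity $O(L\log n)$. For $v\in\Xi_i$ with $i\le n$, define
$$C(v)=\sum_{t\le i}\tau_t\big(KA(v^t)-KA(v^{t-1})\big).$$
The increments of $KA$ are nonnegative, $KA\le K+O(1)$, and $g^*$ is nonincreasing. Summation by parts therefore gives
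$$C(y)+\sum_ig^*(\tau_i)\le W(y)+K(y)/L+O(1).\tag{8}$$

Define $G(\emptyset)=0$ and, for $z\in\Xi_i$ with $1\le i\le n$,
$$G(z)=\sum_{t\le i}g^*(\tau_t)-\tau_i\log\sum_{v\in\Xi_i}2^{-(KG(z|v)+C(v))/\tau_i}.$$
By summation by parts, $C(v)$ is a nonnegative linear combination of the numbers $KA(v^t)$. Thus $G$ is semicomputable from above.

To check condition (i), take $z\in\Xi_{i-1}$ and put
$$\omega_v=2^{-(KG(z|v)+C(v))/\tau_i}\quad(v\in\Xi_{i-1}),\qquad\Omega=\sum_v\omega_v.$$
Since $\tau_i\le\tau_{i-1}$ and the $p$-norm of a vector is nonincreasing in $p$,
$$G(z)\le\sum_{t<i}g^*(\tau_t)-\tau_i\log\Omega.$$
For $i=1$ this is an equality. Let $\gamma_{v\xi}$ be the prediction supplied by condition (i) for $KG(z\,\cdot\,|v\xi)$. The weights $\pi_{v\xi}=\omega_vM(v\xi)/(\Omega M(v))$ sum to at most 1, and
$$G(z\sigma)-G(z)\ge g^*(\tau_i)-\tau_i\log\sum_{v,\xi}\pi_{v\xi}2^{-(\sigma-\gamma_{v\xi})^2/\tau_i}.$$
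By Lemma 4, $G$ is a measure of predictive complexity.

Now keep only the term $v=y$ in the definition of $G(x)$. From (1) and (8),
$$KG(x)\le KG(x|y)+W(y)+O(K(y)/L+L\log n).$$
This is the required upper bound.

*Lower bound.* Let $r_1,\dots,r_n$ attain $W(y)$. For a sufficiently large constant $c$, put
$$b=\big\lceil\sqrt{K(y)\log n}+c\log n\big\rceil,\qquad F=\big\lfloor(r_1+\dots+r_n)/b\big\rfloor.$$
Then $F\log n\le b$. If $F\le2$, then $W(y)=O(b)$, and $x=0^n$ suffices.

Otherwise, let $t_j$ be the first $i$ with $r_1+\dots+r_i\ge jb$. For $2\le j<F$, consider the block $I_j=(t_j,t_{j+1}]$, and denote its length by $n_j$. The sum of the $r_i$ over $I_j$ lies strictly between $b-1$ and $b+1$, so $n_j\ge b$. The positions outside these blocks contribute $O(b)$ to $W(y)$.

We choose a word $p_j\in\Xi_b$ for each block in turn. Since $K(y^{t_j})\ge jb$,
$$K(y^{t_j}\mid p_2\dots p_{j-1})\ge2b-O(\log n)\ge b.$$
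Let $p_j$ consist of the first $b$ bits of a shortest program for $y^{t_j}$ given $p_2\dots p_{j-1}$, namely the first such program found by dovetailing. Given the lengths of these programs and the numbers $t_j$, one can compute $p_j$ from $y^{t_j}$. All these parameters take $O(b)$ bits.

Minimality of the program implies $K(p_j\mid p_2\dots p_{j-1})\ge b-O(\log n)$. By symmetry of information, the concatenation $p$ of the words $p_j$ satisfies $K(p)\ge|p|-O(b)$.

Let $w_j\le n_j/2$ be the least integer with $\binom{n_j}{w_j}\ge2^{n_j-b}$. It exists because $2^b\ge n+1$, and by minimality
$$\binom{n_j}{w_j}\le n2^{n_j-b}.\tag{9}$$
There is a map $f_j:\Xi_b\to\Xi_{n_j}$ such that each word of $\Xi_{n_j}$ is at Hamming distance exactly $w_j$ from $f_j(a)$ for fewer than $6n$ arguments $a$. Indeed, for a random map and a fixed word, this number is binomial with mean at most $n$ by (9). By Chernoff's bound it reaches $6n$ with probability at most $2^{-6n}$, and there are at most $2^n$ words. Take the first suitable map.

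Choose words $e_j\in\Xi_{n_j}$ with exactly $w_j$ ones so that their tuple $e$ has
$$K(e|p)\ge\sum_j\log\binom{n_j}{w_j}.$$
Then $K(p,e)\ge\sum_jn_j-O(b)$. Let $x$ equal $f_j(p_j)\oplus e_j$ on $I_j$, and let it be zero elsewhere. Given $x$ and the parameters, at most $(6n)^F$ pairs $(p,e)$ are possible. The part of $x$ on the blocks therefore has complexity at least $\sum_jn_j-O(b)$. By Proposition 2(c),
$$KG(x)\ge\tfrac14\sum_jn_j-O(b).$$

A forecaster receiving $y$ on-line computes $p_j$ before block $I_j$ begins. With $q_j=w_j/n_j$, it predicts $q_j$ where $f_j(p_j)$ has a zero and $1-q_j$ where it has a one. Outside the blocks it predicts 0. This strategy is partial computable. Its loss, taken to be $+\infty$ when a computation diverges, is a measure of predictive complexity. Hence
$$KG(x|y)\le\sum_jn_jq_j(1-q_j)+O(b).$$

By (9) and the inequality $\binom{n_j}{w_j}\ge2^{n_jh(q_j)}/(n+1)$, we have $n_j(1-h(q_j))\ge b-2\log(n+1)$. Since $g$ is concave and increasing with slope at most 1,
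$$n_j\big(\tfrac14-q_j(1-q_j)\big)=n_j\,g(1-h(q_j))\ge\sum_{i\in I_j}g(r_i)-O(\log n).$$
Summing over the blocks gives $IG(y:x)\ge W(y)-O(b)$. □

For example, let $v$ be an incompressible word of length $m$, where $m/\log n\to\infty$ and $m/n\to0$. The sequences $0^{n-m}v$ and $v0^{n-m}$ have the same Kolmogorov complexity and the same predictive complexity, up to $O(\log n)$.

For the first sequence, the constraints allow a total rate of only $O(\log n)$ before the last $m$ positions, so its maximal predictive information is $(\frac14+o(1))m$. For the second, the rate can be spread evenly over the last $n-m$ positions, and the answer is $(\frac{\ln2}2+o(1))m$. Thus the lower bound from Theorem 1 and the upper bound of [16] are both attained asymptotically by individual sequences.

## A Proof of Proposition 3

We use the weights of the weighted majority algorithm [9]. Give each predictor the weight $\beta^i$, where $i$ is its number of errors so far, and let $Z(x)$ be the mean weight after reading $x$. Let $w_\sigma$ be the fraction of the total weight that belongs to predictors which err if the next bit is $\sigma$. Then $w_0+w_1=1$ and
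$$Z(x\sigma)/Z(x)=1-(1-\beta)w_\sigma.$$
For $w\le15/16$,
$$1-(1-\beta)w=(1-w)\Big(1+\frac{\beta w}{1-w}\Big)\le(1-w)e^{16\beta w}\le(1-w)^{1-16\beta}.$$
By monotonicity, for all $w\in[0,1]$,
$$-\log(1-(1-\beta)w)\ge(1-16\beta)\min\{-\log(1-w),4\}.$$

The pair $-\frac14\log(1-w_\sigma)$, $\sigma=0,1$, is a superprediction by Proposition 1. It remains one when both coordinates are truncated at 1, since the square loss never exceeds 1. Therefore
$$G(x)=-\frac{\log Z(x)}{4(1-16\beta)}$$
is a measure of predictive complexity. Finally, $Z(x)\ge\beta^\kappa/H$ and $(1-16\beta)^{-1}\le1+32\beta$. Apply (1). □

## References

[1] B. Bauwens. Asymmetry of the Kolmogorov complexity of online predicting odd and even bits. STACS 2014; arXiv:1307.4007.

[2] A. Chernov, A. Shen, N. Vereshchagin, V. Vovk. On-line probability, complexity and randomness. ALT 2008.

[3] L. Fortnow, J. Hitchcock, A. Pavan, N. V. Vinodchandran, F. Wang. Extracting Kolmogorov complexity with applications to dimension zero-one laws. ICALP 2006.

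[4] O. Gossner, T. Tomala. Empirical distributions of beliefs under imperfect observation. *Mathematics of Operations Research* 31 (2006).

[5] Y. Kalnishkan. General linear relations between different types of predictive complexity. *Theoretical Computer Science* 271 (2002).

[6] Y. Kalnishkan, V. Vovk, M. V. Vyugin. How many strings are easy to predict? *Information and Computation* 201 (2005).

[7] M. Li, P. Vitányi. *An Introduction to Kolmogorov Complexity and Its Applications.* Springer.

[8] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2 (1988).

[9] N. Littlestone, M. Warmuth. The weighted majority algorithm. *Information and Computation* 108 (1994).

[10] D. M. Martin, B. D. Thatte. The maximum agreement subtree problem. arXiv:1201.5168.

[11] L. Trevisan. Extractors and pseudorandom generators. *Journal of the ACM* 48 (2001).

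[12] N. Vereshchagin, P. Vitányi. Rate distortion and denoising of individual data using Kolmogorov complexity. arXiv:cs/0411014.

[13] N. Vereshchagin, M. V. Vyugin. Independent minimum length programs to translate between given strings. *Theoretical Computer Science* 271 (2002).

[14] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences* 56 (1998).

[15] V. Vovk, C. Watkins. Universal portfolio selection. COLT 1998.

[16] M. V. Vyugin, V. V. V'yugin. Predictive complexity and information. COLT 2002; ECCC TR01-043.

[17] M. V. Vyugin, V. V. V'yugin. Non-linear inequalities between predictive and Kolmogorov complexities. ALT 2001.

[18] M. Zimand. Symmetry of information and bounds on nonuniform randomness extraction via Kolmogorov extractors. arXiv:1103.5669.
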